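# Minimizing Submodular Functions with a Separating-Hyperplane Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the minimization of $f-w$, where $f$ is a monotone submodular function on subsets of an $n$-element set and $w$ is a positive vector. The function $f$ is accessible only through a separation oracle which returns an arbitrary violated inequality $x(A)\le f(A)$. For integer data of $L$ bits, Fujishige (1982) solved this problem by binary search. We show that $O(n\log(nL))$ oracle calls suffice, and that for $L\ge n^2$ every deterministic algorithm needs $\Omega(\min\{2^n,\ n\log L/\log\log L\})$ calls. The lower bound is attained up to a constant factor when $\log L\ge\log n\,(\log\log n)^2$. In particular, no deterministic algorithm using only this oracle is strongly polynomial. Moreover, when $L$ is at least a constant multiple of $n^4\log n$, a deterministic algorithm needs $\lfloor n/2\rfloor^2$ calls to find the lexicographically optimal base on which Fujishige's algorithm rests.

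## 1. Introduction

Let $E$ be a set of $n$ elements and let $\mathcal D\subseteq 2^E$ be closed under union and intersection, with $\emptyset,E\in\mathcal D$. For a monotone nondecreasing submodular function $f:\mathcal D\to\mathbb R$ with $f(\emptyset)=0$, put

$$\mathbf P(f)=\{x\in\mathbb R^E\mid \forall A\in\mathcal D:\ x(A)\le f(A)\},\tag{1.1}$$

where $x(A)=\sum_{e\in A}x(e)$. Fujishige [6, Section 5.1] reduces unconstrained submodular minimization to the following problem.

(S): Given a positive vector $w$, find a set $A\in\mathcal D$ which minimizes $f(A)-w(A)$, i.e., at which $w$ is a subgradient of $f$.

His algorithm uses a *separating-hyperplane oracle*. Given $x\in\mathbb R^E$, the oracle either asserts that $x\in\mathbf P(f)$, or returns a set $A\in\mathcal D$ with $x(A)>f(A)$ together with the value $f(A)$. The oracle chooses which such set to return. The algorithm assumes that $f$ is integer-valued and builds the lexicographically optimal base [5] level by level, with a binary search for each level.

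We ask how far this algorithm can be improved. We say that an instance has *length* $L$ if $f$ and $w$ are integer-valued and $f(E),w(E)\le 2^L$. Consider deterministic algorithms which know $w$ and $L$ and have access to $f$ only through the oracle. Let $Q(n,L)$ be the least worst-case number of calls with which such an algorithm solves (S). Logarithms are to the base 2, and asymptotic statements assume $n\ge16$. We shall prove

$$Q(n,L)=O(n\log(nL)),\tag{1.2}$$

$$Q(n,L)=\Omega\Big(\min\Big\{2^n,\ \frac{n\log L}{\log\log L}\Big\}\Big)\qquad(L\ge n^2).\tag{1.3}$$

We also show that (1.3) is the exact order of $Q(n,L)$ when $\log L\ge\log n\,(\log\log n)^2$. Thus the dependence on $L$ can be reduced exponentially but cannot be removed. Finally, for sufficiently large polynomial $L$, the lexicographically optimal base requires quadratically many calls. Hence no deterministic implementation of the method of [6] attains (1.2).

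The best earlier bound on $Q(n,L)$ that we know of is $O(nL)$, obtained by raising the coordinates of $x$ one at a time by bisection. With an oracle which evaluates $f$, the problem is solvable in strongly polynomial time [8], [9], [11]. Our lower bounds do not apply to that oracle.

For general linear programs given by a separation oracle, Dadush, Végh and Zambelli [2] find exact solutions with $O(n^2\log(n/\delta))$ calls, where the condition number $\delta$ depends on the right-hand side. They show by a one-dimensional example with redundant inequalities that some such dependence is necessary. That example has no counterpart here, since each inequality in (1.1) has its own $0/1$ normal and supports $\mathbf P(f)$ [6, Proposition 2.2]. Bei, Chen and Zhang [1] give lower bounds for a weaker oracle, which returns only the index of a violated constraint.

## 2. Preliminaries

In this section we restate (S) as a covering problem. We write $\chi_A$ for the characteristic vector of $A$, and $\chi_e$ for $\chi_{\{e\}}$. The first proposition is well known (cf. [3]).

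**Proposition 2.1:** If $\varphi:\mathcal D\to\mathbb R$ is supermodular and $\varphi(\emptyset)=0$, then $A\mapsto\max\{\varphi(C)\mid C\in\mathcal D,\ C\subseteq A\}$ is a monotone nondecreasing supermodular function on $2^E$ which vanishes at $\emptyset$.

Problem (S) asks for a maximizer of the supermodular function $d=w-f$. Define

$$g(A)=\max\{d(C)\mid C\in\mathcal D,\ C\subseteq A\},\qquad s_y(A)=y(A)-g(A)\tag{2.1}$$

for $A\subseteq E$ and $y\in\mathbb R^E$. We call $s_y(A)$ the *slack* of $A$. It is a submodular function of $A$.

We say that $y$ *covers* $A$ if $s_y(A)\ge0$, and that $y$ is *feasible* if it covers every subset of $E$. A feasible $y$ with $y(E)=g(E)$ is a *base* of $g$. Bases exist by the greedy algorithm [3]. To *call* $y$ means to give $x=w-y$ to the oracle.

**Proposition 2.2:** Let $y\ge0$. A call of $y$ decides whether $y$ is feasible, and any returned set has negative slack. If $B$ is the only set with negative slack, then $B$ is returned and $d(B)=g(B)$.

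(Proof) The oracle may return $A$ exactly when $y(A)<d(A)$, and this implies $s_y(A)<0$. Conversely, let $s_y(B)<0$, and choose $C\subseteq B$ with $d(C)=g(B)$. Then $y(C)\le y(B)<d(C)$, so some set is returned. If $B$ is the only set with negative slack, then $C=B$. Q.E.D.

For an instance of length $L$ we have $g\le2^L$. To call $y\ge0$ *within* $U\subseteq E$ means to replace its coordinates outside $U$ by $2^L$ and call the resulting vector. Proposition 2.2 then applies with only the subsets of $U$ taken into account.

**Proposition 2.3:** Problem (S) can be solved with $2^n$ calls, even for real data.

(Proof) Repeatedly call a vector $y\ge0$ which minimizes $y(E)$ subject to $y(A)\ge d(A)$ for the sets returned so far. No set is returned twice and $\emptyset$ is never returned, so a feasible $y$ is reached within $2^n$ calls.

Let $U$ be the union of the returned sets $A$ with $y(A)=d(A)$. By minimality of $y(E)$, the set $U$ contains the support of $y$. The zeros of the nonnegative submodular function $y-d$ are closed under union. Hence $d(U)=y(E)\ge d(A)$ for every $A\in\mathcal D$. Q.E.D.

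## 3. A Lower Bound on the Number of Oracle Calls

We take $\mathcal D=2^E$ and describe an adversary. Whenever it discloses a new set, it chooses one that is minimal among the undisclosed sets. This follows Gärtner's deterministic lower bound for abstract optimization problems [7]. Our adversary must also disclose numerical values and answer at arbitrary points. It does so by bisecting a range of exponents.

**Theorem 3.1:** Let $b,p,q$ be positive integers such that

$$bp\le n-1,\qquad q\le 2^b-b-2,\qquad L\ge p2^q+2+\log n.\tag{3.1}$$

Then $Q(n,L)>pq$.

(Proof) Choose disjoint $b$-element sets $E_1,\dots,E_p$ and an element $e_0$ outside them. Put $S_i=E_1\cup\dots\cup E_i$ and $S_0=\emptyset$. Let $w(e)=W=2^{p2^q+1}$ for all $e$, and consider functions

$$f(A)=w(A)+\chi_{e_0}(A)-h(A),\qquad h(A)=\sum_{T\subseteq A}a_T.\tag{3.2}$$

The nonzero weights $a_T$ will be distinct powers of 2 with exponents in $[1,p2^q]$, placed on sets of at least two elements. Their sum is less than $W$. Hence $f$ is monotone and submodular, and the instance has length $L$.

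For a point $x$ given to the oracle, put $y=w+\chi_{e_0}-x$ in this proof. A set $A$ may be returned if and only if $y(A)<h(A)$.

Initially all weights are zero. We divide the first $pq$ calls into $p$ rounds of $q$ calls. At the start of round $i$ put

$$\mathcal U=\{X\subseteq E_i\mid |X|\ge2\},\qquad \ell=1+(p-i)2^q,\qquad u=\ell+2^q.\tag{3.3}$$

Let $\sigma$ be the total weight placed in earlier rounds. All of it will lie on subsets of $S_{i-1}$. Call $A$ *open* if $S_{i-1}\subseteq A$ and $A\cap E_i\in\mathcal U$, and *closed* otherwise. A call is answered as follows.

(a) If $y(A)<h(A)$ for some closed $A$, return $A$.

Otherwise $y\ge0$, because singletons are closed. Hence some minimal member $X$ of $\mathcal U$ minimizes $y(X)$ over $\mathcal U$. Put $T=S_{i-1}\cup X$ and $m=(\ell+u)/2$. Every open $A$ satisfies $y(A)\ge y(T)$.

(b) If $y(T)<\sigma+2^m$, put $a_T\leftarrow2^m$, delete $X$ from $\mathcal U$, put $\ell\leftarrow m$, and return $T$.

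(c) If $y(T)\ge\sigma+2^m$, put $u\leftarrow m$ and assert that $x\in\mathbf P(f)$.

Suppose that the algorithm stops after at most $pq$ calls. We complete the definition of $f$ by putting either $a_E=0$ or $a_E=2$, and show that all the answers are correct for both choices.

Only minimal members of $\mathcal U$ are deleted, so $\mathcal U$ stays closed upward in $E_i$. Initially $|\mathcal U|>q$, so $E_i$ is never deleted. It follows that the family of open sets is closed upward, contains $E$, and only shrinks, also from one round to the next. Weight is placed only on open sets. Therefore $h(A)$ does not change once $A$ is closed. This proves that the answers (a) are correct. In case (b), $T$ becomes closed and $h(T)\ge\sigma+2^m>y(T)$, so these answers are correct as well.

A round contains at most $q$ bisections, so $m$ is always an integer with $\ell<m<u$. The exponents used in a round thus increase strictly and lie inside the interval given by (3.3). In particular, all exponents used in case (b) are distinct and greater than 1.

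Now consider an answer (c) with midpoint $m$. Every weight placed in the same round, in a later round, or on $E$ has exponent less than $m$. These weights sum to less than $2^m$. For every set $A$ which was open at that call, the final $h$ therefore satisfies

$$h(A)<\sigma+2^m\le y(T)\le y(A).\tag{3.4}$$

The closed sets were checked in (a). Hence the answer is correct.

If $a_E=0$, no minimizer of $f-w$ contains $e_0$. If $a_E=2$, the only minimizer is $E$. The output is thus wrong for one of the two functions. Q.E.D.

The two functions also differ in $f(E)$. Hence the same bound holds for computing the rank of a polymatroid.

**Corollary 3.2:** The bound (1.3) holds. Furthermore, if $n\ge4$ and the length is unrestricted, every deterministic algorithm needs at least $2^{n-1}-n$ calls in the worst case.

(Proof) For $L\ge n^2$ put

$$q=\min\{\lfloor\tfrac12\log L\rfloor-1,\ 2^{n-3}\},\qquad b=\lceil\log q\rceil+2,\qquad p=\lfloor(n-1)/b\rfloor .$$

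Then $4\le b\le n-1$ and $p2^q\le L/2$, so (3.1) holds. Since $p\ge(n-1)/(2b)$, we have $pq=\Omega(nq/\log q)$, which gives (1.3).

For the second assertion take $p=1$, $b=n-1$ and $q=2^{n-1}-n-1$. The length of this instance is doubly exponential in $n$. Q.E.D.

## 4. An Algorithm with Logarithmic Dependence on the Length

In Sections 4 and 5 we use only that $d$ is integer-valued and supermodular, with $d(\emptyset)=0$ and $d\le2^L$. The algorithm need not know $\mathcal D$.

We approximate a base of $g$ from below and merge elements between which a large exchange is possible. Contraction during scaling is familiar from minimum-cost flows [10] and submodular minimization [9]. Here it also serves to force the oracle to disclose the exact values of the merged sets. These values let us skip the scales at which nothing happens.

### 4.1 The State of the Algorithm

We keep a partition $\Pi$ of $E$ into *blocks* and a set $R$ containing one representative of each block. We also keep a vector $y$ and a scale $\eta>0$, and some blocks are *marked*. A set is *splitting* if it is not a union of blocks. Put $\rho=g(E)-y(E)$. Between phases the following conditions will hold.

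(I1) $y\ge0$, and $y\le\hat y$ for some base $\hat y$.

(I2) $\rho\le2n\eta$.

(I3) $s_y(A)\ge\eta$ for every splitting set $A$.

(I4) $s_y(B)\ge\eta$ for every marked block $B$, and $s_y(B)=0$ for every unmarked block $B$.

Given an ordering $B_1,B_2,\dots$ of the blocks, we write $r_i$ for the representative of $B_i$. We put $U_i=B_1\cup\dots\cup B_i$ and $U_0=\emptyset$.

**Lemma 4.1:** Suppose that (I1) holds and that $y$ covers all splitting sets. Then $s_y\ge-\rho$. Moreover, for any ordering of the blocks there is a vector $u\ge0$ supported on $R$ with the following properties.

(i) If $v\ge0$, $v(r_i)\ge u(r_i)$, and $y+v$ covers all subsets of $U_{i-1}$, then $y+v$ covers all subsets of $U_i$.

(ii) $y+u$ is a base.

(Proof) By (I1) we have $-s_y(A)\le\hat y(A)-y(A)\le\rho$. Put $h(A)=\max\{-s_y(C)\mid C\subseteq A\}$. By Proposition 2.1, $h$ is monotone and supermodular, and $h(E)=\rho$. Define $u(r_i)=h(U_i)-h(U_{i-1})$.

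For (i) it suffices to consider a union of blocks $A$ with $B_i\subseteq A\subseteq U_i$. For such a set,

$$-s_y(A)\le h(A)\le h(A\cap U_{i-1})+u(r_i)\le v(A\cap U_{i-1})+v(r_i)\le v(A).$$

Applying (i) successively with $v=u$ shows that $y+u$ is feasible. Since $u(E)=\rho$, we obtain (ii). Q.E.D.

Put $K=12n^3$. When (I1) and (I3) hold and $y$ is infeasible, define

$$\gamma=\min\{t\ge0\mid y+t\chi_R\text{ is feasible}\}.\tag{4.1}$$

Lemma 4.1 shows that $y+\rho\chi_R$ is feasible, and $y+\gamma\chi_R$ covers $E$. Hence

$$0<\gamma\le\rho\le n\gamma.\tag{4.2}$$

We call the integer $j$ with $K^j<\gamma\le K^{j+1}$ the *position*. For an integer $a$, one call of $y+K^a\chi_R$ decides whether $j\ge a$.

### 4.2 The Algorithm and Its Validity

**An Algorithm for Solving Problem (S)**

Step 0°: Let $\Pi$ consist of the singletons, all unmarked. For each $e$, find $g(\{e\})$ by calling $0$ within $\{e\}$, and put $y(e)\leftarrow g(\{e\})$. Let $\eta$ be the least power of $K$ with $\eta\ge2^L$.

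Step 1°: If some block is marked, put $\theta\leftarrow\eta/K$. Otherwise call $y$.

- If $y$ is feasible, output the union of the blocks $B$ with $y(B)>0$ and stop.
- If $y$ is infeasible, *search* for the position $j$ and put $\theta\leftarrow\min\{K^j,\eta/K\}$.

Step 2°: For $i=1,\dots,|\Pi|$ in turn, find the least integer $m_i\ge0$ such that $y+\theta\sum_{l\le i}(m_l+1)\chi_{r_l}$ covers all subsets of $U_i$. Then put $y\leftarrow y+\theta\sum_i m_i\chi_{r_i}$ and $z\leftarrow y+\theta\chi_R$. We say that $B_i$ is *raised* if $m_i\ge1$.

Step 3°: For the representative $r$ of each marked block, find $r'\in R-\{r\}$ such that

$$s_z(A)\ge6n^2\theta\quad\text{whenever } r\in A,\ r'\notin A.\tag{4.3}$$

Call $(r,r')$ a *link*. When all links are found, put

$$y\leftarrow y+3n\theta\sum_{(r,r')}(\chi_{r'}-\chi_r).\tag{4.4}$$

Merge the blocks connected by links, and choose a representative for each new block.

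Step 4°: For each new block $B$, with representative $r$, call $y-\theta\chi_r$ within $B$. If no set is returned, mark $B$. Otherwise change $y(r)$ so that $s_y(B)=0$, and leave $B$ unmarked. Mark also the blocks which were raised in Step 2° and not merged in Step 3°. Put $\eta\leftarrow\theta$ and go back to Step 1°.

A *phase* is one complete pass through Steps 1°–4°.

**Lemma 4.2:** The steps can be carried out, and (I1)–(I4) hold whenever Step 1° is entered. Step 2° takes $O((1+\nu)\log n)$ calls if it raises $\nu$ blocks. Step 3° takes $O(\log n)$ calls per marked block.

(Proof) The conditions hold after Step 0°, since every base satisfies $\hat y(e)\ge g(\{e\})$ and there are no splitting sets. Assume that they hold at the start of a phase. By (I2) and (4.2), Step 1° gives

$$K\theta\le\eta,\qquad\rho\le2nK\theta.\tag{4.5}$$

*Step 2°.* Lemma 4.1 (i) gives $m_i\le\lfloor u(r_i)/\theta\rfloor\le2nK$. The new $y$ therefore lies below the base $y+u$, and (I1) is preserved. The vector $z$ is feasible. Hence after this step

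$$\rho\le n\theta,\qquad s_y\ge s_z-n\theta\ge-n\theta.\tag{4.6}$$

Splitting sets and marked blocks still satisfy $s_y\ge K\theta$.

To find the next raised block, tentatively put all remaining $m_i$ equal to zero. Bisect for the first $U_i$, if any, which has an uncovered subset. Then bisect for $m_i$ in $[1,2nK]$. Each bisection takes $O(\log n)$ calls.

*Step 3°.* Let $r$ represent a marked block. For $T\subseteq R-\{r\}$ put

$$c(T)=\min\{s_z(A)\mid r\in A,\ A\cap T=\emptyset\}.$$

A set which meets $R$ exactly in $r$ is either splitting or the marked block itself. Hence $c(R-\{r\})\ge K\theta$. Applying the same observation to $\{r\}$ gives $z(r)\ge y(r)\ge K\theta$. On the other hand $c(\emptyset)\le s_z(E)\le n\theta$, so $R\ne\{r\}$.

Since $s_z$ is nonnegative and submodular, intersecting two minimizers shows that

$$c(T_1\cup T_2)\le c(T_1)+c(T_2).\tag{4.7}$$

For $0<\mu\le K\theta$, the vector $z-\mu\chi_r+\mu\chi_T$ is nonnegative, and it is feasible exactly when $c(T)\ge\mu$. Thus, given $T$ with $c(T)\ge\mu$, one call identifies a half $T'$ of $T$ with $c(T')\ge\mu/2$. After at most $\lceil\log n\rceil$ halvings we obtain $r'$ with $c(\{r'\})\ge K\theta/(2n)$. This is (4.3).

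We claim that after Step 3°

$$s_y(A)\ge2n\theta\quad\text{for every set $A$ splitting the new partition}.\tag{4.8}$$

There are three cases.

- If a link leaves $A$, then (4.3), (4.4) and (4.6) give $s_y(A)\ge(6n^2-n-3n^2)\theta\ge2n\theta$.
- If no link leaves $A$ but some link enters it, then $s_y(A)\ge-n\theta+3n\theta$.
- If no link leaves or enters $A$, then $A$ was already splitting. Its slack is unchanged and at least $K\theta$.

The vector $y$ remains nonnegative, since each tail $r$ had $y(r)\ge K\theta$ and loses at most $3n\theta$. Apply the shift (4.4) also to a base $\hat y\ge y$. The shifted $\hat y$ covers every set left by a link, because the new $y$ does. On every other set its value has not decreased, and its total is unchanged. It is therefore again a base. Thus (I1) is preserved, and so is $\rho$.

*Step 4°.* A new block $B$ has at least two elements, so $\{r\}$ is splitting. By (4.8), the vector $y-\theta\chi_r$ is nonnegative and covers every proper subset of $B$. By Proposition 2.2, the call either shows that $s_y(B)\ge\theta$, or shows that $s_y(B)<\theta$ and gives $g(B)$. The step can thus be carried out.

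Apply Lemma 4.1 to the new partition before the changes of this step. The base $y+u$ covers $B$, so $u(r)\ge-s_y(B)$. Hence the changed vector still lies below this base. Only representatives of new blocks decrease, each by less than $\theta$. Together with (4.6) and (4.8), this gives (I1)–(I3) with $\theta$ in place of $\eta$.

Condition (I4) holds for the new blocks by construction. Every other block $B_i$ was unmarked at the start of the phase, so its slack is now $m_i\theta$. Hence (I4) holds for it too. Q.E.D.

**Lemma 4.3:** The algorithm solves (S) in fewer than $2n$ phases. Apart from the searches it makes $O(n\log n)$ calls. Every position lies in $[-2n,L)$.

(Proof) A phase which starts with a marked block decreases $|\Pi|$. A phase which starts without one merges nothing. It raises some block, because $\theta<\gamma$, so the next phase starts with a marked block. There are therefore fewer than $2n$ phases.

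At most $2n-1$ different blocks occur. A raised block is merged in the same phase or the next, so it is raised at most twice. A block is treated as a marked block in Step 3° at most once. The bound on the calls now follows from Lemma 4.2.

The entries of $y$ are integer multiples of $\min\{1,\eta\}$ at the start of every phase. At a search, (4.2) thus gives $\gamma\ge\rho/n>\min\{1,\eta\}/K$. Consequently $\min\{1,\eta\}$ decreases by a factor of at most $K$ per phase, and $j\ge-2n$. Also $\gamma\le2^L$, so $j<L$.

At termination $y$ is feasible, so it is a base by (I1). Let $B$ be a block with $y(B)>0$. By (I4), $y(B)=g(B)=d(C)$ for some nonempty $C\subseteq B$ in $\mathcal D$. Then $s_y(C)\le0$, and (I3) forces $C=B$. The output $A$ therefore belongs to $\mathcal D$. Summing over its blocks, supermodularity gives

$$d(A)\ge\sum_B d(B)=y(E)=g(E).$$

Q.E.D.

**Theorem 4.4:** An instance of length $L$ can be solved deterministically with $O(n\log(nL))$ calls, in time polynomial in $n$ and $L$.

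(Proof) Perform each search by bisection on $[-2n,L)$ and apply Lemma 4.3. All numbers that occur have polynomial length. Q.E.D.

The algorithm also solves the dual problem. The final vector $x=w-y$ maximizes $x(E)$ subject to $x\in\mathbf P(f)$ and $x\le w$. The number $y(E)$ is the value $f^*(w)$ of the conjugate function of [6].

## 5. Attaining the Lower Bound

Only the searches depend on $L$. In Section 3 the adversary spent about $\log q$ elements to prolong one search to $q$ calls. We now show that this price is unavoidable, because an expensive search forces many merges.

Number the searches $1,\dots,N$. Let $\Pi_i,\rho_i,j_i$ be the partition, the value of $\rho$ and the position at search $i$. For $i>N$ let $\Pi_i$ be the final partition and put $\rho_i=0$. Define

$$\omega(B)=g(E)-g(B)-g(E-B).\tag{5.1}$$

**Lemma 5.1:** We have $\omega(B)\le\rho_i$ for every $B\in\Pi_i$. For $i\le N$ we have $\rho_{i+1}<K^{j_i}$ and $|\Pi_{i+1}|<|\Pi_i|$. In particular $N<n$, and the positions decrease strictly.

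(Proof) No block is marked at a search or at termination. By (I4) and supermodularity,

$$y(E)=\sum_{B'\in\Pi_i}g(B')\le g(B)+g(E-B).$$

This is the first assertion.

The phase of search $i$ has $\theta\le K^{j_i}$. It is followed by a phase which has scale $\theta/K$ and merges blocks. By (I2), $\rho_{i+1}\le2n\theta/K<K^{j_i}$. For $i<N$, (4.2) then gives $j_{i+1}<j_i$. Q.E.D.

**Lemma 5.2:** Let $k\ge1$ be an integer, and suppose that $j\ge a$ is known during a search. With $O(2^k+k\log n)$ calls we can find either $j$, or $k$ current blocks $B$ with $\omega(B)>K^a$.

(Proof) Keep a set $\mathcal Z$ of blocks, initially empty, and a number $t\le\gamma$, initially $K^a$. Write $z=y+t\chi_R$ for the current $t$. Repeat the following until $|\mathcal Z|=k$.

(1) Call $z$ within $\bigcup\mathcal Z$. By (I3), a returned set $A$ is a nonempty union of blocks. If one is returned, increase $t$ to $(d(A)-y(A))/|A\cap R|$ and repeat (1). We still have $t\le\gamma$, and $A$ cannot be returned again.

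(2) Call $z$. If it is feasible, then $t=\gamma$, so $j$ is known and we stop.

(3) Order the blocks with those of $\mathcal Z$ first. Bisect for the first $U_i$ which has a subset not covered by $z$. By (1), $B_i\notin\mathcal Z$. Add $B_i$ to $\mathcal Z$.

In (3), an uncovered set $A\subseteq U_i$ is a union of blocks containing $B_i$, and $A-B_i$ is covered. Hence

$$g(E)-g(E-B_i)\ge g(A)-g(A-B_i)>z(B_i)=g(B_i)+t.$$

This gives $\omega(B_i)>K^a$. In total, (1) takes at most $2^k+k$ calls, and (2) and (3) take $O(k\log n)$ calls. Q.E.D.

We call this procedure a *probe at $a$*. We say that it *fails* if it does not find $j$.

**Theorem 5.3:** Put $\lambda=\log(L+2n)$. For every integer $k\ge1$,

$$Q(n,L)=O\big(n(\lambda/k+2^k+k\log n)\big),\tag{5.2}$$

with an absolute implied constant.

(Proof) Put $\Delta=2^{\lceil\lambda/k\rceil}$. Form a tree of integer intervals of depth $k$. Its root is $[-2n,-2n+\Delta^k)$, and each inner node is divided into $\Delta$ equal children. By Lemma 4.3, the root contains all positions.

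The first search starts at the root. Each later search starts at the deepest node containing its position on the path from the root to the node where the preceding search ended. Since positions decrease, this node is found with at most $k$ calls.

At a leaf the position is known. At an inner node $I$ with least element $a$, perform a probe at $a$. If it succeeds, the search ends. If it fails, declare $I$ *heavy*, find the child containing the position with $\lceil\lambda/k\rceil$ calls, and *enter* that child.

The searches stay in the subtree of an entered node until the position drops below it. Hence no node is entered twice. Each search costs $O(k)$ calls and at most one probe, plus $\lceil\lambda/k\rceil$ calls and at most one probe for each node it enters. It remains to show that $O(n)$ nodes are entered.

An entered node which is never declared heavy has no entered descendant. Such nodes are disjoint and each contains a position, so there are fewer than $n$ of them.

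Let $I$ be heavy, with least element $a$. Let $i,\dots,i'$ be the searches whose positions lie in $I$. At one of them there were $k$ blocks with $\omega(B)>K^a$. If $i'<N$, then $j_{i'+1}<a$, so $\rho_{i'+2}<K^a$ by Lemma 5.1. If $i'=N$, then $\rho_{i'+2}=0$. By Lemma 5.1 again, none of these $k$ blocks belongs to $\Pi_{i'+2}$. Each has been merged with another block, so

$$\sum_{l=i}^{i'+1}\big(|\Pi_l|-|\Pi_{l+1}|\big)\ge k/2.\tag{5.3}$$

For the heavy nodes of one depth, the ranges $[i,i']$ are disjoint. Each index $l$ therefore occurs in at most two of the sums (5.3). Thus there are at most $4n/k$ heavy nodes of each depth, and at most $4n$ in all. Q.E.D.

**Corollary 5.4:** If $\log L\ge\log n\,(\log\log n)^2$, then

$$Q(n,L)=\Theta\Big(\min\Big\{2^n,\ \frac{n\log L}{\log\log L}\Big\}\Big).\tag{5.4}$$

(Proof) Take $k=\lceil\frac12\log\lambda\rceil$, so that $2^k=O(\sqrt\lambda)$. The assumption gives $L\ge n^2$, $\lambda=\Theta(\log L)$ and $\log n=O(\lambda/\log^2\lambda)$. Hence (5.2) is $O(n\lambda/\log\lambda)$. Now apply Proposition 2.3 and Corollary 3.2. Q.E.D.

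## 6. Lexicographically Optimal Bases

Let $\mathcal D=2^E$. The *lexicographically optimal base* of $f$ with respect to $w$ is the unique $\hat x\in\mathbf P(f)$ such that $\hat x(T)=f(T)$ for every level set $T=\{e\mid\hat x(e)\le c\,w(e)\}$ [5]. The algorithm of [6, Section 5.1] determines these level sets in increasing order of $c$ until $c$ exceeds 1. When $\hat x\le w$, it therefore computes the whole of $\hat x$.

**Theorem 6.1:** There is a constant $C$ such that, for $n\ge2$ and $L\ge Cn^4\log n$, every deterministic algorithm which computes $\hat x$ on instances of length $L$ needs at least $\lfloor n/2\rfloor^2$ calls in the worst case. This holds even if $w$ is constant and $\hat x\le w$.

(Proof) Put $m=\lfloor n/2\rfloor$. Divide $E$ into an $m$-element set $U$ and a set $V=\{e_1,\dots,e_{n-m}\}$. Put $V_k=\{e_1,\dots,e_k\}$ for $0\le k\le m$. For nonnegative vectors $\delta_1,\dots,\delta_m\in\mathbb Z^U$ and a positive integer $\alpha\ge\sum_k\delta_k(U)$, define

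$$f(A)=\alpha|A\cap V|+3\alpha|A\cap U|-\sum_{k\ge1:\ V_k\subseteq A}\delta_k(A\cap U).\tag{6.1}$$

This function is monotone and submodular. Let $w(e)=3\alpha$ for all $e$, and define

$$\hat x(e)=\alpha\quad(e\in V),\qquad \hat x(e)=3\alpha-\sum_k\delta_k(e)\quad(e\in U).\tag{6.2}$$

Then $\hat x\in\mathbf P(f)$, $\hat x\le w$, and $\hat x(A)=f(A)$ for all $A\supseteq V$. Every nonempty level set contains $V$. Hence $\hat x$ is the lexicographically optimal base.

We need one fact from linear algebra. Let $H\subseteq\mathbb R^U$ be spanned by $0/1$ vectors, and let $\chi_X\notin H$. Then there is an integer vector $v$ with

$$v\perp H,\qquad v(X)\ge1,\qquad\|v\|_1\le m!.\tag{6.3}$$

To see this, extend a $0/1$ basis of $H$ by $\chi_X$ and by unit vectors to the rows of a nonsingular matrix. Take the column of its adjugate corresponding to $\chi_X$, with a suitable sign.

Put $\Gamma=8\cdot m!$ and

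$$\varepsilon_{k,t}=\Gamma^{(m-k+1)(m^2+1)-t}\qquad(1\le k\le m,\ 0\le t\le m^2).$$

Initially every entry of $\delta_k$ is $\varepsilon_{k,0}$. At call $t$ the adversary may add $\varepsilon_{k,t}v$ to one $\delta_k$, where $\|v\|_1\le m!$. Summing geometric series, and using $\varepsilon_{k,m^2}=\Gamma\varepsilon_{k+1,0}$, we obtain the following.

(A) The changes to $\delta_k$ after call $t$ have total $\ell_1$-norm at most $\varepsilon_{k,t}/4$. In particular $\delta_k$ stays positive.

(B) At all times $\sum_{i>k}\delta_i(U)\le4m\,\varepsilon_{k,m^2}/\Gamma\le\varepsilon_{k,m^2}/2$.

Likewise we may fix $\alpha=\Gamma\varepsilon_{1,0}$. The instance then has length $O(n^4\log n)$.

The adversary keeps subspaces $\mathbb R^U=H_0\supseteq H_1\supseteq\dots\supseteq H_m$, with $H_k=\{0\}$ initially for $k\ge1$. These subspaces only grow, and $\delta_k$ is changed only by vectors orthogonal to $H_k$. Hence $f(V_k\cup X)$ does not change once $\chi_X\in H_k$.

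Let $x$ be the point of call $t$. Put $s(k,X)=f(V_k\cup X)-x(V_k\cup X)$ for $X\subseteq U$. The first applicable rule below is used.

(a) If $x(e)>\alpha$ for some $e\in V$, return $\{e\}$.

(b) If $s(k,X)<0$ for some $k\ge0$ and $\chi_X\in H_k$, return $V_k\cup X$.

(c) If $s(k,X)<\varepsilon_{k,t}$ for some $k\ge1$ and $\chi_X\in H_{k-1}\setminus H_k$, take $v$ as in (6.3) for $H_k$. Add $\varepsilon_{k,t}v$ to $\delta_k$, which makes $s(k,X)$ negative. Enlarge $H_k$ by $\chi_X$ and return $V_k\cup X$.

(d) Assert that $x\in\mathbf P(f)$.

The values returned in (a)–(c) never change. We check an answer (d) against the final $f$. Given $A$, let $X=A\cap U$ and let $k\le m$ be largest with $V_k\subseteq A$. Since $x\le\alpha$ on $V$, we have $f(A)-x(A)\ge s(k,X)$.

If $\chi_X\in H_k$ at call $t$, then $s(k,X)\ge0$ permanently. Otherwise let $l\le k$ be least with $\chi_X\notin H_l$ at that call. Then $s(l,X)\ge\varepsilon_{l,t}$ at that call, and $\delta_1(X),\dots,\delta_{l-1}(X)$ no longer change. By (A) and (B), the final function satisfies

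$$s(k,X)\ge s(l,X)-\sum_{i>l}\delta_i(U)\ge\tfrac34\varepsilon_{l,t}-\tfrac12\varepsilon_{l,t}>0.$$

Thus the answer is correct.

Each call increases $\sum_{k\ge1}\dim H_k$ by at most one. If the algorithm stops after $t<m^2$ calls, then $H_m\ne\mathbb R^U$. Choose a nonzero $v\perp H_m$ by (6.3). The adversary may add $\varepsilon_{m,t+1}v$ to $\delta_m$ or leave $\delta_m$ unchanged. Both functions agree with all the answers, and by (6.2) they have different lexicographically optimal bases. Q.E.D.

For polynomially bounded $L$ in this range, the bound is sharp up to a logarithmic factor.

**Proposition 6.2:** For an instance of length $L$, the base $\hat x$ can be computed with $O(n^2\log(nL))$ calls.

(Proof) By [6, Theorem 5.3], the concave function $\beta\mapsto\min_A\{f(A)-\beta w(A)\}$ has at most $n$ breakpoints. They are the values $\hat x(e)/w(e)$, and the minimizers between breakpoints are the level sets of $\hat x$.

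Find $f(E)$ by minimizing at $\beta=2^L+1$. Starting from the lines of $\emptyset$ and $E$, the line-intersection method of [4] finds all the pieces with $O(n)$ further minimizations. These take place at values $\beta=(f(B)-f(A))/(w(B)-w(A))$. After clearing the denominator, each is solved by the algorithm of Section 4 with $O(L)$ in place of $L$. Q.E.D.

## 7. Concluding Remarks

We have determined the deterministic complexity of problem (S) with a separating-hyperplane oracle, up to a constant factor, for $\log L\ge\log n\,(\log\log n)^2$. For the remaining $L\ge n^2$, our bounds differ by a factor $O(\log\log n)$. In particular, for $n^2\le L\le n^{O(1)}$ we know only that $Q(n,L)$ lies between $\Omega(n\log n/\log\log n)$ and $O(n\log n)$.

Both of our adversaries are adaptive, and we claim no lower bound for randomized algorithms. Randomization gives subexponential algorithms for abstract optimization problems [7], so the randomized complexity of (S) may well be smaller than (5.4).
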